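# A Cover–Hart Inequality for Hard-Margin Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-margin kernel support vector machine (SVM) classifies every training point correctly, however noisy the labels are. With the Gaussian kernel this requires a norm that is exponential in a power of the sample size, so the usual margin bounds say nothing. We prove that its asymptotic test error is nevertheless at most a constant multiple of the Bayes error $R^*$. This holds for every input density and every conditional distribution of the labels, with a constant that depends only on the dimension. Under mild regularity the bound is $2^kR^*$, where $k$ is an intrinsic dimension of the data. For $k=1$ this is the Cover–Hart bound for the nearest neighbor rule. The same bounds hold for the fraction of support vectors. For the Laplace kernel and the ReLU neural tangent kernel we prove the bound $O((R^*)^{k/(k+1)})$ when $k>1$. Thus max-margin classification with these kernels overfits at worst in a tempered way. No universality ansatz is used.

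## 1 Introduction

Many learning rules fit noisy data perfectly and still predict well. Mallinar et al. (2022) distinguish three behaviors. Overfitting is *benign* if the error tends to the Bayes error $R^*$. It is *tempered* if the limiting error is larger, but small whenever $R^*$ is small. It is *catastrophic* if a little noise can cause a large error. The model result on tempered overfitting is much older.

**Theorem 1.1** (Cover and Hart, 1967). *The asymptotic error of the nearest neighbor rule is at most $2R^*$.*

Barzilai, Kornowski and Shamir (2025) showed that the Nadaraya–Watson interpolator exhibits all three behaviors, depending on how its exponent compares with the dimension. They proposed examining other fundamental learning rules in the same way. Their rule, like the nearest neighbor rule, is an explicit weighted vote, and its tempered behavior comes from locality. The interpolators that motivate the subject are instead defined by a global optimization problem.

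We study the basic rule of this kind. Given a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, the hard-margin SVM (Boser, Guyon and Vapnik, 1992) predicts with the sign of $f=h+b$, where $(h,b)$ solves

$$\min\ \|h\|_{\mathcal H}^2\quad\text{subject to}\quad y_i\,(h(x_i)+b)\ge1\quad(i=1,\dots,n).\tag{1}$$

The intercept $b$ is either free or fixed at zero, and our results cover both versions. The second version is also the limiting direction of gradient descent on the logistic loss in $\mathcal H$ (Soudry et al., 2018).

Belkin, Ma and Mandal (2018) identified the obstacle to analyzing such classifiers. Under label noise, a function in the Gaussian RKHS that classifies the sample with a fixed margin has norm at least $\exp(cn^{1/d})$. Every bound that is polynomial in the norm therefore diverges, although overfitted kernel classifiers perform well in their experiments. For the square loss, Gaussian kernel interpolation is predicted to be catastrophic (Mallinar et al., 2022). We show that max-margin classification is not.

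**Theorem 1.2** (Main results, informal). *As $n\to\infty$, the expected error of the hard-margin SVM obeys the following bounds, for every conditional distribution of the labels.*

- *(Gaussian kernel, regular inputs) For inputs of intrinsic dimension $k$, it is at most $2^kR^*$. This holds for every fixed bandwidth and for a wide range of varying bandwidths.*
- *(Gaussian kernel, arbitrary density) For every input density on $\mathbb R^d$ and every fixed bandwidth, it is at most $C_dR^*$.*
- *(Laplace and neural tangent kernels) For regular inputs of dimension $k>1$, it is at most $C\,(R^*)^{k/(k+1)}$.*

The first two bounds are proved by counting support vectors. They show that the Gaussian SVM stays sparse while it memorizes noise: in the first case it uses asymptotically at most $2^k$ support vectors per mislabeled point. Unlike the Nadaraya–Watson interpolator, it needs no knowledge of the dimension to avoid catastrophic overfitting.

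Section 2 reviews related work and Section 3 fixes the setting. Sections 4–6 state the three results and sketch their proofs, and Section 7 lists what remains open. Complete proofs are in the appendices.

## 2 Related work

**Support vector machines.** The bound on the expected error by the expected fraction of support vectors is classical, and Vapnik and Chapelle (2000) refined it using the span of the support vectors. Suitably regularized SVMs are universally consistent (Steinwart, 2002), and with the Gaussian kernel their fraction of support vectors tends to $2R^*$ (Steinwart, 2003). Those results rely on regularization and do not apply to (1) with noisy labels. In high dimension, max-margin classifiers can overfit benignly (Chatterji and Long, 2021), and every point can be a support vector (Muthukumar et al., 2021; Hsu, Muthukumar and Xu, 2021). We keep the distribution fixed as $n$ grows.

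**Overfitting in fixed dimension.** Most rigorous work on kernels concerns regression and proves lower bounds (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023; Karhadkar et al., 2026). Barzilai and Shamir (2024) give upper bounds for regression that still grow with $n$. Medvedev, Vardi and Srebro (2024) analyze Gaussian kernel regression under a Gaussian universality ansatz. For classification, tempered overfitting is known for univariate ReLU networks (Kornowski, Yehudai and Shamir, 2023), for minimum description length rules (Manoj and Srebro, 2023), and for minimal and random threshold networks (Harel et al., 2024). We know of no earlier bound for (1) with these kernels, in general fixed dimension, that tends to zero with the noise level.

**Techniques.** Belkin (2018) showed that balls in the Gaussian RKHS have fat-shattering dimension polylogarithmic in their radius. Belkin, Ma and Mandal (2018) considered bounds that are logarithmic in the norm, but left open whether useful ones exist for overfitted classifiers. Section 4 builds on this approximation viewpoint and matches the exponents of the norm and of the approximation error. Separating a finite set by the square of a vanishing polynomial is the classical argument for neighborliness of the Veronese embedding. Lemma D.1 is a variant of the span bound, and the bump functions of Appendix D are standard in the lower bounds cited above.

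## 3 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $|B|$ for volume or cardinality. For a polynomial $P$, the sum of the absolute values of its coefficients is $\|P\|_1$. Constants $C,c>0$ may change from line to line and never depend on $n$ or on the sample. "With high probability" (w.h.p.) means with probability tending to one.

**Setting.** The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d. from the law $\mathcal D$ of a pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$. We assume that $X$ has no atoms and that both labels have positive probability. The Bayes error is
$$R^*=\mathbb E\min_{y=\pm1}\Pr(Y=y\mid X).$$
The Gaussian kernel is $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$.

All our kernels are strictly positive definite, so (1) is almost surely feasible. Its solution is unique, except when $b$ is free and only one label occurs. In that case we take $f$ equal to that label. The optimality conditions give

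$$h=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad\alpha_i\ge0,\qquad\alpha_i\,(y_if(x_i)-1)=0,\tag{2}$$

together with $\sum_i\alpha_iy_i=0$ if $b$ is free. In both versions $\sum_i\alpha_i=\|h\|_{\mathcal H}^2$. The *support vectors* are $\mathrm{SV}=\{i:\alpha_i>0\}$. We study

$$\mathcal R=\limsup_{n\to\infty}\Pr\big(Yf(X)\le0\big),\qquad\mathcal S=\limsup_{n\to\infty}\frac{\mathbb E|\mathrm{SV}|}{n},$$

where the probability is over both the sample and an independent test point.

Call $i$ a *leave-one-out error* if the solution $f'$ computed without point $i$ has $y_if'(x_i)\le0$. By exchangeability, the expected error with $n$ points equals the expected fraction of leave-one-out errors among $n+1$ points. Deleting a point with $\alpha_i=0$ does not change the solution. So every leave-one-out error is a support vector, and $\mathcal R\le\mathcal S$. If the bandwidth depends on $n$, this argument shifts its index by one, which does not affect our hypotheses.

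**Types of overfitting.** Barzilai et al. (2025) consider labels given by a target $f^*$ and flipped independently with probability $p<1/2$. Then $R^*=p$, and the asymptotic clean error $\Pr(\operatorname{sign}f(X)\ne f^*(X))$ is at most $(\mathcal R-p)/(1-2p)$. A bound on $\mathcal R$ that vanishes with $R^*$ therefore means that overfitting is at worst tempered in their sense. We allow any measurable $f^*$, and noise that depends on the input.

## 4 The Gaussian kernel with regular inputs

Let $\mathcal X$ be the support of $X$, and let $\mathcal P_D$ be the space of restrictions to $\mathcal X$ of polynomials of degree at most $D$. By Hilbert's theorem,
$$\dim\mathcal P_D=(c+o(1))D^k$$
for some $c>0$ and an integer $k\le d$. This $k$ is the dimension of the smallest algebraic variety containing $\mathcal X$, and it is our intrinsic dimension. Since $X$ has no atoms, $k\ge1$. For $P\in\mathcal P_D$, let $\|P\|_{(D)}$ be the least value of $\|\cdot\|_1$ among polynomials of degree at most $D$ that agree with $P$ on $\mathcal X$.

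**Assumption 4.1.** All moments of $X$ are finite, and there are $C,\kappa>0$ such that
$$\Pr\big(|P(X)|\le\varepsilon^D\|P\|_{(D)}\big)\le C\varepsilon^\kappa$$
for all $D\ge1$, all nonzero $P\in\mathcal P_D$ and all $\varepsilon>0$.

**Proposition 4.2.** *Let $r>1$. Assumption 4.1 holds in each of the following cases.*

1. *$X$ has a density in $L^r(\mathbb R^d)$ and all its moments are finite. Here $k=d$.*
2. *$X=\Phi(U)$, where $U\in\mathbb R^\ell$ is as in case 1 and $\Phi$ is a nonconstant polynomial map. Here $k$ is the maximal rank of the Jacobian of $\Phi$.*
3. *$X$ has an $L^r$ density on the unit sphere of $\mathbb R^d$, with $d\ge2$. Here $k=d-1$.*

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Use the Gaussian kernel with deterministic bandwidths $\sigma_n$ such that $\liminf_n\log\sigma_n/\log n>-1/(2k)$. Then, for every conditional distribution of $Y$ given $X$,*
$$R^*\ \le\ \mathcal R\ \le\ \mathcal S\ \le\ 2^kR^*.$$

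The bandwidth may be fixed, may shrink polynomially, or may grow arbitrarily fast. Under label noise $p$, the clean error is at most $(2^k-1)p/(1-2p)$. When $R^*=0$ the theorem gives consistency, with no separation between the classes and no regularity of their boundary.

**Remark 4.4.** The constant in the bound on $\mathcal S$ is optimal for $k=1$. Take $d=1$, $b=0$, a constant target and label noise $p$. Then $f$ is a positive function times a sum of $|\mathrm{SV}|$ real exponentials, so it has fewer than $|\mathrm{SV}|$ zeros. The sorted labels change sign about $2p(1-p)n$ times. Hence $\mathcal S\ge2p(1-p)$.

*Proof sketch of Theorem 4.3.* Suppose for simplicity that the target is $+1$ and $\sigma=1$. Choose $D$ with $\dim\mathcal P_D\approx R^*n$. Some nonzero $q\in\mathcal P_D$ vanishes at all mislabeled points, so $q^2-t$ separates the sample for small $t>0$. After a correction of degree $o(D)$, this yields a feasible point of (1) with norm $D^{(1+o(1))D}$.

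A function of that norm is extremely close to a Gaussian times a polynomial of degree slightly above $2D$. The equation $f(x_i)=y_i$ holds at every support vector, so all support vectors lie in a very thin sublevel set of a function from a space of dimension about $\dim\mathcal P_{2D}$. Uniformly over that space, such sets contain at most $\dim\mathcal P_{2D}+o(n)$ sample points. Finally, $\dim\mathcal P_{2D}\approx2^kR^*n$. The full proof is in Appendix B. ∎

## 5 The Gaussian kernel with an arbitrary density

For a general density, a few training points can be extremely close together, and the preceding bound on the norm fails. The conclusion survives with a larger constant.

**Theorem 5.1.** *Let $X$ have any density on $\mathbb R^d$, and use the Gaussian kernel with any fixed bandwidth. Then, for every conditional distribution of $Y$ given $X$,*
$$\mathcal R\ \le\ \mathcal S\ \le\ (35d)^d\,R^*.$$

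No continuity, boundedness or tail condition is required. We have not optimized the constant.

*Proof sketch.* We do not bound the norm at all. Set aside the mislabeled points, and also the few points that lie far away or where the density is large. Let $A$ be the total weight $\sum\alpha_i$ of the remaining points.

Test (2) against a polynomial that vanishes at the points set aside and has the correct sign at all the others. Since the $\alpha_i$ are nonnegative, there is no cancellation. It follows that at every point of a large cube, some derivative of $f$ of order $O(D)$ is at least $An^{-O(D)}$ in size. Hence $f$ is within $An^{-O(D)}$ of $\pm1$ only on a set of vanishing volume.

On the other hand, $f$ can be approximated to this precision from a space of dimension $O(R^*n)$. The unknown scale $A$ cancels, and the counting argument applies again. The full proof is in Appendix C. ∎

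## 6 The Laplace and neural tangent kernels

The RKHS of the Laplace kernel $e^{-|x-x'|/\sigma}$ is the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$. On the sphere, the neural tangent kernel of a fully connected ReLU network with biases has the same RKHS as the Laplace kernel (Geifman et al., 2020; Chen and Xu, 2021). Both are covered by the case $\nu=1/2$ of the next theorem. In this section $k$ is a metric dimension and need not be an integer.

**Theorem 6.1.** *Let $0<\nu<1$ and $k>2\nu$. Let $X$ take values in a compact set $\mathcal X\subset\mathbb R^d$, and suppose that $\mathcal H$ consists of the restrictions to $\mathcal X$ of the functions in $H^{d/2+\nu}(\mathbb R^d)$. Suppose that for all $x$ and all $0<r\le1$:*

- *$\Pr(|X-x|\le r)\le\Lambda r^k$;*
- *every $r$-separated subset of $\mathcal X$ has at most $\Lambda r^{-k}$ points.*

*Then, for every conditional distribution of $Y$ given $X$,*
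$$\mathcal R\le C\,(R^*)^{k/(k+2\nu)},$$
*where $C$ depends only on the kernel, $\mathcal X$, $k$ and $\Lambda$.*

The two conditions hold, for example, for a bounded density on a compact smooth $k$-dimensional manifold.

*Proof sketch.* Here we count leave-one-out errors directly. If two errors with the same label are within distance $r$, then each has weight $\alpha_i\ge cr^{-2\nu}$. The weights sum to $\|h\|_{\mathcal H}^2$, so there are $O(r^{-k}+r^{2\nu}\|h\|_{\mathcal H}^2)$ errors. Fitting each mislabeled point with its own bump gives a squared norm of order $R^*n^{1+2\nu/k}$. Optimizing $r$ gives the result. The full proof is in Appendix D. ∎

## 7 Discussion

The hard-margin Gaussian SVM satisfies an inequality of the same form as the nearest neighbor rule, although the proof uses no locality. A mislabeled point costs a bounded number of polynomial degrees of freedom, and the max-margin solution uses essentially no more than that.

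We prove upper bounds only, and we do not determine the limiting error. Our constants grow exponentially with the dimension, so the bounds are informative only for small noise. We do not know whether $2^k$ can be replaced by a polynomial in $k$, or whether the exponent in Theorem 6.1 can be raised to one. For the Gaussian kernel, general singular distributions and bandwidths below $n^{-1/(2k)}$ are not covered.

## Appendix A. Common tools

**Regular points.** Fix $\delta\in(0,1/8)$ and put $\theta=R^*+2\delta<3/4$. By inner regularity, there are disjoint compact sets $E_{+1},E_{-1}$ of total probability at least $1-\delta$ such that a Bayes classifier equals $y$ on $E_y$. If $X$ has a density, we also arrange that it is bounded on these sets. The set
$$G=\{(x,y):x\in E_y\}$$
satisfies $\mathcal D(G)\ge1-R^*-\delta>1/4$. By the Stone–Weierstrass theorem, there is a polynomial $P_0$ with $yP_0(x)\ge1$ on $G$.

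Sample points in $G$ are called *regular*, and $I$ denotes the set of indices of the others. W.h.p. $|I|\le\theta n$. In each proof we let $n\to\infty$ first and then $\delta\to0$. Since $|\mathrm{SV}|\le n$, it suffices to bound $|\mathrm{SV}|$ w.h.p. In Appendices B and C, constants may depend on $\mathcal D$ and $\delta$.

**Polynomials.** Let $B\subset\mathbb R^d$ be a convex body, and let $P\ne0$ have degree at most $D$, where $D\ge1$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_B|P|\le(4d|B|/|E|)^D\sup_E|P|$$
for every $E\subset B$ of positive volume. Consequently,

$$\big|\{x\in B:|P(x)|\le\varepsilon^D\sup_B|P|\}\big|\le4d\,\varepsilon\,|B|.\tag{3}$$

We also use the standard coefficient bound

$$\|P\|_1\le C_B^D\sup_B|P|.\tag{4}$$

**Counting.** The next lemma is a double sampling argument with a large second sample. This removes the usual logarithm and gives the coefficient one in front of the dimension.

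**Lemma A.1.** *For every $\delta>0$ there is $\pi>0$ with the following property. Let $Z,Z_1,\dots,Z_n$ be i.i.d., let $W$ be a fixed linear space of measurable functions of dimension $w$, and let $\psi\in W$ be chosen measurably from $Z_1,\dots,Z_n$. Then the probability that both*
$$\Pr_Z(|\psi(Z)|\le1)\le\pi\qquad\text{and}\qquad|\{i:|\psi(Z_i)|\le1\}|\ge w+\delta n$$
*is at most $2e^{-n}$.*

*Proof.* Choose an integer $M$ with $M^\delta\ge4e^3$, and let $\pi=1/(2M)$. Draw $(M-1)n$ further points. On the event in question, Markov's inequality shows that with conditional probability at least $1/2$, at most $n$ of the new points satisfy $|\psi|\le1$. In that case $\{|\psi|\le1\}$ contains at most $2n$ points of the pooled sample, and at least $m=\lceil w+\delta n\rceil$ of them are original points.

Condition on the pooled sample, so that the original points form a uniformly random subset of size $n$. A subset of the form $\{|\phi|\le1\}$, with $\phi\in W$, is determined by which of the $2Mn$ inequalities $\pm\phi(Z_i)\le1$ hold. These are affine inequalities in $w$ variables, so their patterns have VC dimension at most $w$. By Sauer's lemma, the number of such subsets is at most
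$$\sum_{j\le w}\binom{2Mn}{j}\le M^w(1+1/M)^{2Mn}\le M^we^{2n}.$$
A fixed subset of size at most $2n$ contains $m$ original points with probability at most $\binom{2n}{m}M^{-m}\le4^nM^{-m}$. The probability in the lemma is therefore at most $2(4e^2M^{-\delta})^n\le2e^{-n}$. ∎

## Appendix B. Proof of Theorem 4.3

Let $D$ be the least integer with $\dim\mathcal P_D>\theta n$. Then $\dim\mathcal P_D=(\theta+o(1))n$ and $D\asymp n^{1/k}$. All $o(\cdot)$ terms below are deterministic.

**Lemma B.1.** *W.h.p. there is a polynomial $P$ of degree at most $J=(2+o(1))D$ such that $y_iP(x_i)\ge1$ for all $i$ and $\|P\|_1\le n^{o(D)}$.*

*Proof.* We correct the signs of $P_0$ in two stages. Assumption 4.1 with $\varepsilon=n^{-2/\kappa}$ shows that w.h.p. $|P_0(x_i)|\ge n^{-C}$ for all $i$.

*First stage.* Let $F_1=\{i:y_iP_0(x_i)<0\}\subset I$. Condition on $F_1$ and on its points, and assume $|F_1|\le\theta n$. The remaining points are i.i.d., with a law bounded by $4\mathcal D$. By dimension counting, there is a polynomial $q$ of degree at most $D$ that vanishes at the points of $F_1$ and has $\|q\|_1=\|q\|_{(D)}=1$.

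Put $\varepsilon=1/\log n$. By averaging over $t$, we can choose $t\in[\varepsilon^{2D}/2,\varepsilon^{2D}]$, depending only on $q$, such that
$$\Pr_X\big(|q(X)^2-t|\le n^{-2}\varepsilon^{2D}\big)\le4n^{-2}.$$
Thus w.h.p. $|q(x_i)^2-t|\ge n^{-2}\varepsilon^{2D}$ for all $i\notin F_1$. The same holds on $F_1$, where $q=0$.

The polynomial $P_0\,(q^2-t)$ has the wrong sign exactly on
$$F_2=\{i\notin F_1:q(x_i)^2<t\}.$$
By Assumption 4.1, $\mathbb E|F_2|\le Cn\varepsilon^\kappa$, so w.h.p. $|F_2|\le n\varepsilon^{\kappa/2}$. Let $D_2$ be the least positive integer with $\dim\mathcal P_{D_2}>n\varepsilon^{\kappa/2}$. Then $D_2=o(D)$.

*Second stage.* Let $\Omega=\{(x,y):yP_0(x)\ge0,\ q(x)^2<t\}$. If $\mathcal D(\Omega)\le n^{-2}$, then $F_2$ is empty with probability at least $1-4/n$, and we put $Q=1$.

Otherwise, condition further on the index set $F_2$ and on all points outside it, and assume $|F_2|\le n\varepsilon^{\kappa/2}$. The points of $F_2$ are now i.i.d. with law $\mathcal D(\cdot\mid\Omega)\le n^2\mathcal D$.

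For $i\in F_2$ and $j\notin F_2$, choose a polynomial $\ell_{ij}$ of degree at most $D_2$, with $\|\ell_{ij}\|_1=\|\ell_{ij}\|_{(D_2)}=1$, that vanishes at $x_j$ and at the points of $F_2\setminus\{i\}$. This choice does not use $x_i$. Assumption 4.1 therefore gives
$$\Pr\big(|\ell_{ij}(x_i)|\le n^{-5D_2/\kappa}\big)\le Cn^{-3}.$$
W.h.p. none of these at most $n^2$ events occurs. Put
$$Q=\sum_{j\notin F_2}\Big(1-\sum_{i\in F_2}\frac{\ell_{ij}}{\ell_{ij}(x_i)}\Big)^2.$$
Then $Q=0$ on $F_2$ and $Q\ge1$ at all other sample points. Also $\deg Q\le2D_2$ and $\|Q\|_1\le n^{CD_2}=n^{o(D)}$.

The product $P_0\,(q^2-t)(2Q-1)$ has the correct sign at every sample point, and its absolute value there is at least $n^{-C}\varepsilon^{2D}=n^{-o(D)}$. Its degree is at most $2D+o(D)$. Since $\|\cdot\|_1$ is submultiplicative, rescaling proves the lemma. ∎

*Proof of Theorem 4.3.* Write $\sigma=\sigma_n$ and $T=D\sigma^2$. The hypothesis on the bandwidth gives $T\ge n^a$ for some $a>0$ and all large $n$. In particular, factors $C^D$ and $n^{o(D)}$ are of size $T^{o(D)}$.

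Since all moments of $X$ are finite, there is a sequence $L=n^{o(1)}$, with $L\ge1$, such that w.h.p. $|x_i|\le L$ for all $i$. Note that $L^2/\sigma^2=o(D)$. Assume that this event holds, that both labels occur, and that the conclusion of Lemma B.1 holds.

*Step 1: the norm.* Let $\omega(x)=e^{|x|^2/2\sigma^2}\ge1$. Expanding $e^{\langle x,x'\rangle/\sigma^2}$ shows that $\mathcal H$ consists of the functions $g=\omega^{-1}\sum_\beta c_\beta x^\beta$ for which
$$\|g\|_{\mathcal H}^2=\sum_\beta c_\beta^2\,\beta!\,\sigma^{2|\beta|}<\infty.$$
The function $e^{L^2/2\sigma^2}P/\omega$, with intercept zero, is feasible for (1). For $|\beta|\le J$ we have $\beta!\,\sigma^{2|\beta|}\le(J\sigma^2)^J$. Hence
$$\|h\|_{\mathcal H}\le e^{L^2/2\sigma^2}\|P\|_1(J\sigma^2)^{J/2}\le T^{(1+o(1))D}.$$
Evaluating $f$ at a support vector gives $|b|\le1+\|h\|_{\mathcal H}$.

*Step 2: polynomial approximation.* Let $|x|\le L$ and $j\ge1$. By Cauchy–Schwarz, the homogeneous part of degree $j$ of $\omega h$ is bounded in absolute value by
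$$\|h\|_{\mathcal H}\Big(\frac{|x|^{2j}}{j!\,\sigma^{2j}}\Big)^{1/2}\le\|h\|_{\mathcal H}\Big(\frac{eL^2}{j\sigma^2}\Big)^{j/2}.$$
The homogeneous part of degree $j$ of $\omega$ is at most $(eL^2/j\sigma^2)^{j/2}$.

Let $N=\lceil(2+\delta)D\rceil$. Let $U$ and $V$ be the Taylor polynomials of degree $N$ of $\omega f$ and $\omega$, and put
$$\psi(x,y)=U(x)-yV(x).$$
For $j>N$ we have $eL^2/j\sigma^2\le T^{-1+o(1)}$. Summing the tails gives, for $|x|\le L$ and large $n$,

$$|\psi(x,y)-\omega(x)(f(x)-y)|\le T^{(1+o(1))D-(1-o(1))N/2}\le\tau:=T^{-\delta D/3}.\tag{5}$$

The polynomial $V$ does not depend on the sample. So $\psi$, as a function on $\mathcal X\times\{\pm1\}$, belongs to a fixed space $W$ of dimension at most $\dim\mathcal P_N+1$.

*Step 3: counting.* Every support vector has $f(x_i)=y_i$, and hence $|\psi(x_i,y_i)|\le\tau$ by (5).

Fix $y\in\{\pm1\}$. At a sample point with label $-y$ we have $|f-y|\ge2$, so $|\psi(\cdot,y)|\ge1$ there. It follows that $\|\psi(\cdot,y)\|_{(N)}\ge L^{-N}$. Since $N\le3D$, Assumption 4.1 yields
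$$\Pr_{X,Y}\big(|\psi(X,Y)|\le\tau\big)\le C(L\tau^{1/N})^\kappa\le C(LT^{-\delta/9})^\kappa\longrightarrow0.$$
Lemma A.1, applied to $\psi/\tau$, now shows that w.h.p.
$$|\mathrm{SV}|\le\dim\mathcal P_N+1+\delta n=\big((2+\delta)^k\theta+\delta+o(1)\big)n.$$
Letting $\delta\to0$ gives $\mathcal S\le2^kR^*$. ∎

## Appendix C. Proof of Theorem 5.1

Rescale the inputs so that $\sigma=1$. Fix a cube $B=[-L,L]^d$, with $L\ge1$, that contains $E_{+1}\cup E_{-1}$. Let $D$ be the least integer with $\binom{D+d}{d}>\theta n$, so that $D\asymp n^{1/d}$. Put $J=6D$.

Condition on $I$ and on its points, and assume $|I|\le\theta n$. The regular points number at least $n/4$ and are i.i.d. with law $\mathcal D(\cdot\mid G)$. Their inputs have a bounded density supported in $B$.

Choose a polynomial $q$ of degree at most $D$ that vanishes at the points of $I$ and has $\sup_B|q|=1$. By (3) and a union bound, with probability $1-O(1/n)$,

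$$|q(x_i)|\ge n^{-2D}\quad\text{for all }i\notin I.\tag{6}$$

Assume (6), and put $A=\sum_{i\notin I}\alpha_i$. If $A=0$ then $|\mathrm{SV}|\le\theta n$, so suppose that $A>0$.

**Lemma C.1.** *For large $n$, every $z\in B$ satisfies*
$$\max_{1\le|\beta|\le J}|\partial^\beta f(z)|\ge An^{-8D}.$$

*Proof.* Let $Z$ be a Gaussian vector with mean $z$ and identity covariance. Define
$$R(x)=\Big(\frac{|x|^2}{dL^2}\Big)^{2D},\qquad\lambda=\frac{\mathbb E[q(Z)^2P_0(Z)]}{\mathbb E[q(Z)^2R(Z)]},\qquad P=q^2\,(P_0-\lambda R).$$
Then $\mathbb EP(Z)=0$, and $\deg P\le J$ for large $n$.

We first check that $|\lambda|\le1/2$. By (4), $|q(x)|\le C^D(1+|x|)^D$. The numerator of $\lambda$ is therefore at most $(CD)^D$ in absolute value.

For the denominator, consider the cube $B'=[-\sqrt D,\sqrt D]^d$, which contains $B$ for large $n$. By (3), $|q|\ge(16d)^{-D}$ on at least three quarters of $B'$. Also $|x|\ge\sqrt D/2$ on at least half of $B'$, and the density of $Z$ is at least $e^{-CD}$ throughout $B'$. So the denominator is at least $(D/C)^{2D}$. Thus $|\lambda|\le1/2$ for large $n$, uniformly in $z$ and $q$.

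Since $0\le R\le1$ on $B$, we have $\sup_B|P|\le C$. Moreover $P$ vanishes at the points of $I$, and (6) gives $y_iP(x_i)\ge n^{-4D}/2$ for $i\notin I$.

Expand $P$ in the probabilists' Hermite polynomials:
$$P(x)=\sum_{|\beta|\le J}c_\beta\,\mathrm{He}_\beta(x-z).$$
The constant coefficient is $c_0=\mathbb EP(Z)=0$. By orthogonality and (4),
$$\sum_\beta\beta!\,c_\beta^2=\mathbb EP(Z)^2\le(CJ)^J.$$
Hence $|c_\beta|\le(CD)^{3D}\le n^{3D+o(D)}$.

Now $\partial_z^\beta K(x,z)=\mathrm{He}_\beta(x-z)K(x,z)$. So (2) gives
$$\sum_{1\le|\beta|\le J}c_\beta\,\partial^\beta f(z)=\sum_i\alpha_iy_iP(x_i)K(x_i,z)\ge\tfrac12e^{-2dL^2}An^{-4D}.$$
The sum on the left has $O(n)$ terms, and the lemma follows. ∎

**Lemma C.2.** *For each $y\in\{\pm1\}$, the set $\{x\in B:|f(x)-y|\le An^{-32D}\}$ has volume $O(1/n)$.*

*Proof.* This is a sublevel set estimate of van der Corput type. Put
$$u=f-y,\qquad\eta=n^{-4},\qquad s_l=An^{-8D}\eta^{J-l}\quad(0\le l\le J).$$
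Thus $s_0=An^{-32D}$. Suppose that $x\in B$ and $|u(x)|\le s_0$. By Lemma C.1, some $\gamma$ with $1\le|\gamma|\le J$ satisfies $|\partial^\gamma u(x)|\ge s_{|\gamma|}$. Take such a $\gamma$ of least order and write $\gamma=\beta+e_j$. Then $v=\partial^\beta u$ satisfies

$$|v(x)|\le\eta\,s_{|\gamma|},\qquad|\partial_jv(x)|\ge s_{|\gamma|}.\tag{7}$$

Fix $\beta$ and $j$, and restrict to a line parallel to $e_j$, with coordinate $t$. On this line,
$$\partial_jv=e^{-t^2/2}\sum_{i\le n}p_i(t)\,e^{a_it},$$
where the $a_i$ are real and the $p_i$ are polynomials of degree at most $J$. By the classical consequence of Rolle's theorem, such a sum either vanishes identically or has fewer than $n(J+1)$ real zeros.

In the first case (7) never holds on the line. In the second, $v$ has at most $n(J+1)$ intervals of monotonicity. On each of them, a change of variables shows that (7) holds on a set of length at most $2\eta$.

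There are at most $d(J+1)^d=O(n)$ pairs $(\beta,j)$, and $J=O(n)$. By Fubini's theorem the total volume is $O(n^3\eta)=O(1/n)$. ∎

*Proof of Theorem 5.1.* Let $N=33dD$. For each $i\notin I$, write
$$K(x_i,x)=e^{-|x_i|^2/2}\,e^{-|x|^2/2}\,e^{\langle x_i,x\rangle}$$
and replace the last factor by its Taylor polynomial of degree $N$. Leave the terms with $i\in I$ and the intercept unchanged, and call the resulting function $\tilde f$. On $B$, for large $n$,
$$|f-\tilde f|\le A\,(C/N)^N=An^{-33D+o(D)}\le\tau:=\tfrac12An^{-32D}.$$

The function $\psi(x,y)=\tilde f(x)-y$ lies in the span $W$ of the functions
$$1,\qquad y,\qquad K(x_i,x)\ \ (i\in I),\qquad e^{-|x|^2/2}x^\beta\ \ (|\beta|\le N).$$
This space is fixed under our conditioning. Every regular support vector has $|\psi|\le\tau$. Conversely, if $x\in B$ and $|\psi(x,y)|\le\tau$, then $|f(x)-y|\le2\tau$. By Lemma C.2, the set $\{|\psi|\le\tau\}$ therefore has probability $O(1/n)$ under $\mathcal D(\cdot\mid G)$.

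Apply Lemma A.1 to $\psi/\tau$ and the regular points. W.h.p.,
$$|\mathrm{SV}|\le|I|+\dim W+\delta n\le\big(((33d)^d+2)\,\theta+\delta+o(1)\big)n.$$
Let $\delta\to0$ and use $(33d)^d+2\le(35d)^d$. ∎

## Appendix D. Proof of Theorem 6.1

Let $\rho(x,x')=\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal H}$. The following lemma holds for any kernel.

**Lemma D.1.** *If $i$ is a leave-one-out error and $j\ne i$ is a support vector with $y_j=y_i$, then $\alpha_i\,\rho(x_i,x_j)^2\ge1$.*

*Proof.* Let $f'=h'+b'$ be the solution without point $i$. Put $g=h-h'$ and $t=1-y_if'(x_i)\ge1$. By (2), and since either $b=b'=0$ or $\sum_l\alpha_ly_l=0$,
$$\langle h,g\rangle_{\mathcal H}=\sum_l\alpha_l\,(1-y_lf'(x_l))\le\alpha_it.$$
The pair $(h,b)$ is feasible for the problem that $(h',b')$ solves, so $\langle h',g\rangle_{\mathcal H}\ge0$. Subtracting gives $\|g\|_{\mathcal H}^2\le\alpha_it$.

Both $i$ and $j$ are support vectors with the same label, so $f(x_i)=f(x_j)$. Hence
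$$y_i\,(g(x_i)-g(x_j))=y_jf'(x_j)-y_if'(x_i)\ge t.$$
By Cauchy–Schwarz, $t^2\le\alpha_it\,\rho(x_i,x_j)^2$. The lemma follows since $t\ge1$. ∎

*Proof of Theorem 6.1.* Here the constants $C,c$ do not depend on $\delta$ or on the labels. Put $s=d/2+\nu$. By the closed graph theorem, the norm of $\mathcal H$ is equivalent to the quotient norm inherited from $H^s(\mathbb R^d)$. The Sobolev embedding then gives $\rho(x,x')^2\le C|x-x'|^{2\nu}$.

Let $e_n$ be the number of leave-one-out errors, and let $0<r\le1$. For each label, the errors having no other error of that label within distance $r$ form an $r$-separated set. By Lemma D.1, every other error has $\alpha_i\ge cr^{-2\nu}$. Since $\sum_i\alpha_i=\|h\|_{\mathcal H}^2$,

$$e_n\le2\Lambda r^{-k}+Cr^{2\nu}\|h\|_{\mathcal H}^2.\tag{8}$$

It remains to bound the norm. Choose $g_0\in C_c^\infty(\mathbb R^d)$ with $|g_0|\le1$ and $g_0=y$ on $E_y$. Choose a smooth $\varphi$, supported in the open unit ball, with $\varphi(0)=1$. Put
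$$r_i=\tfrac12\min\Big\{1,\ \min_{j\ne i}|x_i-x_j|\Big\},\qquad\varphi_i(x)=\varphi\Big(\frac{x-x_i}{r_i}\Big).$$
The $\varphi_i$ have disjoint supports, so for every integer $m\ge0$,
$$\Big\|\sum_ia_i\varphi_i\Big\|_{H^m}^2\le C_m\sum_ia_i^2\,r_i^{d-2m}.$$
Complex interpolation between $m=0$ and $m=\lceil s\rceil$ gives the same inequality with $s$ in place of $m$.

The function $g_0+\sum_{i\in I}(y_i-g_0(x_i))\varphi_i$ equals $y_j$ at every $x_j$, so it is feasible for (1). Therefore
$$\|h\|_{\mathcal H}^2\le C\|g_0\|_{H^s}^2+C\sum_{i\in I}r_i^{-2\nu}.$$
For $t\le1/2$ we have $\Pr(r_i<t\mid x_i,y_i)\le n\Lambda(2t)^k$. As $k>2\nu$, integrating this tail bound gives $\mathbb E[r_i^{-2\nu}\mid x_i,y_i]\le Cn^{2\nu/k}$. Thus, for large $n$,
$$\mathbb E\|h\|_{\mathcal H}^2\le C\theta\,n^{1+2\nu/k}.$$

Take expectations in (8), with $r$ defined by $r^{-k}=n\,\theta^{k/(k+2\nu)}$. This gives $\mathbb Ee_n/n\le C\theta^{k/(k+2\nu)}$ for large $n$. The leave-one-out identity and the limit $\delta\to0$ finish the proof. ∎

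## Appendix E. Proof of Proposition 4.2

In each case the value of $k$ is the usual dimension of the variety concerned, and the moment condition is clear. It suffices to treat $\varepsilon\le1$.

*Case 1.* Let $B=[-L,L]^d$ with $L\ge1$. Applying (4) to $[-1,1]^d$ gives $\|P\|_1\le C^D\sup_B|P|$, with $C$ independent of $L$. By (3), Hölder's inequality and Markov's inequality,
$$\Pr\big(|P(X)|\le\varepsilon^D\|P\|_1\big)\le C(\varepsilon L^d)^{1-1/r}+C/L.$$
Take $L=\varepsilon^{-1/(2d)}$.

*Case 2.* The polynomial $P\circ\Phi$ has degree at most $D\deg\Phi$. By case 1 applied to $U$, it suffices to show that

$$\|P\|_{(D)}\le C^D\,\|P\circ\Phi\|_1.\tag{9}$$

Consider the ideal of $\mathbb R[u,x]$ generated by the polynomials $x_j-\Phi_j(u)$. Fix a Gröbner basis for a monomial order that eliminates $u$ and that compares monomials in $x$ by degree first. The polynomials $P(x)$ and $P(\Phi(u))$ are congruent modulo the ideal, so they have the same normal form $\bar P$.

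Reducing $P(x)$ neither introduces $u$ nor increases the degree. So $\bar P$ is a polynomial in $x$ of degree at most $D$, and it agrees with $P$ on $\mathcal X$.

To bound its coefficients, reduce $P(\Phi(u))$ instead. There are nonnegative integer weights on the variables for which the leading monomial of each basis element is strictly heavier than its other monomials (Sturmfels, 1996, Chapter 1). In each round, apply one reduction step to every reducible monomial. This lowers the largest weight of a reducible monomial by at least one, and it multiplies $\|\cdot\|_1$ by at most a constant. The initial weight is $O(D)$, so $O(D)$ rounds suffice. This proves (9).

*Case 3.* On the sphere, $P$ agrees with a harmonic polynomial of degree at most $D$. The maximum principle and (4) give $\|P\|_{(D)}\le C^D\sup_{|x|=1}|P|$.

Parametrize either hemisphere stereographically by the unit ball $B\subset\mathbb R^{d-1}$. Then $P=p(u)/(1+|u|^2)^D$ for a polynomial $p$ of degree at most $2D$, and this formula is valid for all $u\in\mathbb R^{d-1}$. Hence
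$$\sup_{|x|=1}|P|\le\|p\|_1\le C^D\sup_B|p|.$$
Also $|P|\ge2^{-D}|p|$ on $B$. By (3), the set $\{|P|\le\varepsilon^D\|P\|_{(D)}\}$ has surface measure at most $C\sqrt\varepsilon$ in each hemisphere. Hölder's inequality completes the proof. ∎
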